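# A Short Proof of Convergence for Distributed Stochastic Approximation under Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Bianchi and Jakubowicz stated that the projected Robbins–Monro algorithm with random gossip, applied to a nonconvex objective, almost surely *i)* brings the agents to an agreement and *ii)* approaches the set of Kuhn–Tucker points. We derive this theorem from one supermartingale inequality, for a Moreau-type envelope taken over the consensus set. The proof uses no continuous-time limit, no analysis of the boundary and no regularity of a proximal map. It applies under the original hypotheses to every network of at least two agents, without the Sard-type condition of the later journal version. For a single agent the original statement is false. We give a counterexample, and a short proof under the Sard-type condition for any number of agents.

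## 1. Introduction

The Robbins–Monro algorithm minimizes a function by following noisy gradients with decreasing steps. In its distributed form, $N$ agents hold continuously differentiable functions $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ and alternate such steps with random averaging in order to solve

$$\min_{\theta\in G} f(\theta),\qquad f:=\sum_{i=1}^N f_i .$$

Here $G$ is compact and convex, while $f$ need not be convex.

The main theorem of Bianchi and Jakubowicz [1, Theorem 3] asserts almost sure convergence to the Kuhn–Tucker (KT) points of this problem. A proof is sketched in [1] and carried out in [2], under the further assumption that the set of KT values has empty interior. That proof expands the projection near the boundary of $G$ and interpolates the average iterate in continuous time. It then identifies the interpolation as a perturbed solution of a differential inclusion and applies the limit set theory of [3]. The unconstrained results of [1] are not considered here.

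Discrete-time arguments exist in related settings. For convex functions, Nedić, Ozdaglar and Parrilo [4] track the distance from all agents to one common point. For weakly convex functions, Davis and Drusvyatskiy [5] use the Moreau envelope as a Lyapunov function. The works closest to ours build on this idea. Chen, Garcia and Shahrampour [6] bring it to networks, comparing the agents through the Lipschitz continuity of the proximal map. In the stochastic case they obtain stationarity of the best iterate in expectation. Li and Milzarek [7] obtain almost sure stationarity for one agent, using the Lipschitz gradient of the envelope and a crossing argument. Both works need weak convexity, which [1] does not assume. Envelopes with a nonquadratic power are studied in [8]. For one agent and Hölder gradients, see [9] for complexity bounds and [10] for unconstrained almost sure convergence.

Our proof combines the ideas of [4] and [5] with three observations that we have not found in earlier work.

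- The envelope can be defined on the state of the whole network, by minimizing over consensus vectors. Projection and gossip then disappear in a single inequality.
- Supermartingale convergence for *all* large values of the envelope parameter already forces every limit point to be a KT point. No crossing argument is needed.
- For $N\ge2$, a hypothesis of [1] implies that the gradients are Hölder continuous. This makes a condition on the KT values unnecessary.

The only convergence theorem used in the main proof is the Robbins–Siegmund lemma.

Section 2 recalls the model. Section 3 states and proves the theorem for $N\ge2$. Section 4 treats gradients that are merely continuous, and settles the case $N=1$.

## 2. The Distributed Algorithm

### 2.1 Description of the Algorithm

At time $n$, agent $i$ replaces its estimate $\theta_{n-1,i}$ by the projection onto $G$ of $\theta_{n-1,i}+\gamma_nY_{n,i}$. The results are then averaged with the weights of a random $N\times N$ matrix $W_n$. Stacking the agents' vectors in $\mathbb R^{dN}$ gives

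$$\boldsymbol\theta_n=\mathbf W_n\,P_{G^N}[\boldsymbol\theta_{n-1}+\gamma_nY_n],\qquad \mathbf W_n:=W_n\otimes I_d, \tag{1}$$

where $P_{G^N}$ is the Euclidean projection onto $G^N$.

We keep the notation of [1]. The vector $\mathbf 1\in\mathbb R^N$ has all entries equal to one. For $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$, we write $\langle\boldsymbol\theta\rangle:=N^{-1}\sum_i\theta_i$, $J\boldsymbol\theta:=\mathbf 1\otimes\langle\boldsymbol\theta\rangle$ and $J^\perp:=I-J$. We also set

$$F(\boldsymbol\theta):=\sum_{i=1}^N f_i(\theta_i),\qquad \mathcal C:=\{\mathbf 1\otimes x:\ x\in G\}.$$

### 2.2 Observation and Network Models

Let $\mathcal F_n:=\sigma(\boldsymbol\theta_0,Y_{1:n},W_{1:n})$, and let $(\mu_{\boldsymbol\theta})$ be a probability kernel on $\mathbb R^{dN}$. The next two assumptions restate Assumptions 1 and 2 of [1].

**Assumption 1.**

a) $W_n$ has nonnegative entries and $W_n\mathbf 1=W_n^T\mathbf 1=\mathbf 1$.

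b) $n(1-\rho_n)\to\infty$, where $\rho_n$ is the spectral radius of $\mathbb E(W_nW_n^T)-\mathbf 1\mathbf 1^T/N$.

c) Given $\mathcal F_{n-1}$, the pair $(W_n,Y_n)$ has law $\mathrm{Law}(W_n)\otimes\mu_{\boldsymbol\theta_{n-1}}$.

d) $\boldsymbol\theta_0\in G^N$.

e) Each $f_i$ is of class $C^1$.

f) The mean of $\mu_{\boldsymbol\theta}$ is $-\nabla F(\boldsymbol\theta)$.

**Assumption 2.** The steps $\gamma_n>0$ are deterministic, $\sum_n\gamma_n=\infty$, and for some $\alpha>1/2$,

$$n^\alpha\gamma_n\to0,\qquad \liminf_n\frac{1-\rho_n}{n^\alpha\gamma_n}>0 .$$

By **A1**c), $W_n$ is independent of $(\boldsymbol\theta_{n-1},Y_n)$. By **A2**, $\alpha\le1$.

## 3. Constrained Optimization

### 3.1 Framework and Assumptions

**Assumption 3.**

a) $G$ is nonempty, compact and convex.

b) $\sigma^2:=\sup_{\boldsymbol\theta\in G^N}\int|y|^2\mu_{\boldsymbol\theta}(dy)<\infty$.

**Assumption 4.** There is a constant $C$ such that, for all $\boldsymbol\theta\in G^N$,

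$$\Big|\sum_{i=1}^N\big(\nabla f_i(\theta_i)-\nabla f_i(\langle\boldsymbol\theta\rangle)\big)\Big|\le C\,|J^\perp\boldsymbol\theta| .$$

Condition **A3**a) is weaker than Assumption 7 of [1], which also requires smooth, qualified constraints. Condition **A3**b) is Assumption 8a) there.

Assumption 8b) of [1] bounds $|\nabla f(\langle\boldsymbol\theta\rangle)-N^{-1}\sum_i\nabla f_i(\theta_i)|$ by a multiple of $|J^\perp\boldsymbol\theta|$. In that formula $f$ is evidently meant to be the mean of the $f_i$, as in [2], and the condition is then **A4**. The literal reading also implies **A4**, because applying it at $J\boldsymbol\theta$ gives $\nabla f(\langle\boldsymbol\theta\rangle)=N^{-1}\sum_i\nabla f_i(\langle\boldsymbol\theta\rangle)$.

The set of KT points is

$$\mathcal L_{KT}:=\{x\in G:\ \nabla f(x)^T(y-x)\ge0\ \text{ for all }y\in G\}.$$

Thus a point $\boldsymbol\theta\in\mathcal C$ lies in $\mathbf 1\otimes\mathcal L_{KT}$ if and only if

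$$\nabla F(\boldsymbol\theta)^T(\mathbf z-\boldsymbol\theta)\ge0\qquad\text{for all }\mathbf z\in\mathcal C. \tag{2}$$

### 3.2 Convergence w.p.1

**Theorem 1.** *Let $N\ge2$ and assume **A1–A4**. With probability one,*

$$\lim_{n\to\infty}\mathsf d(\boldsymbol\theta_n,\mathbf 1\otimes\mathcal L_{KT})=0,$$

*and $(\langle\boldsymbol\theta_n\rangle)$ converges to a connected component of $\mathcal L_{KT}$.*

Here $\mathsf d$ is the Euclidean distance to a set. Theorem 1 contains Theorem 3 of [1] for all $N\geq 2$. That statement formally allows $N=1$ too, but **A4** is then void and the conclusion can fail (Section 4.3).

### 3.3 Proof of Theorem 1

We use the following case of the Robbins–Siegmund lemma [11].

> Let $(U_n)$ be bounded and adapted, and let $A_n,B_n\ge0$ be $\mathcal F_{n-1}$-measurable. If $\mathbb E[U_n|\mathcal F_{n-1}]\le U_{n-1}-A_n+B_n$ and $\sum_n\mathbb EB_n<\infty$, then almost surely $U_n$ converges and $\sum_nA_n<\infty$.

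The letter $C$ denotes deterministic constants that do not depend on $n$ or on the points considered. They may depend on the parameters $p$ and $K$ below. By convexity, all iterates lie in $G^N$.

**Step 1:** *The agents agree.*

The recursion in this step is adapted from [2, Lemma 1]. Write $\boldsymbol\theta_n=\mathbf W_n(\boldsymbol\theta_{n-1}+e_n)$, where $e_n:=P_{G^N}[\boldsymbol\theta_{n-1}+\gamma_nY_n]-\boldsymbol\theta_{n-1}$ satisfies $|e_n|\le\gamma_n|Y_n|$.

Since **A1**b) concerns $W_nW_n^T$ rather than $W_n^TW_n$, we measure random vectors by the norm $\|X\|:=\sup_{|v|=1}(\mathbb E(v^TX)^2)^{1/2}$. It satisfies $\|X\|^2\le\mathbb E|X|^2\le dN\|X\|^2$. The vector $X:=J^\perp(\boldsymbol\theta_{n-1}+e_n)$ is independent of $W_n$, and $J^\perp\boldsymbol\theta_n=\mathbf W_nJ^\perp X$. Hence, for $|v|=1$,

$$\mathbb E(v^TJ^\perp\boldsymbol\theta_n)^2\le\|X\|^2\;\mathbb E|J^\perp\mathbf W_n^Tv|^2\le\rho_n\|X\|^2 ,$$

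so that $\|J^\perp\boldsymbol\theta_n\|\le\sqrt{\rho_n}\,(\|J^\perp\boldsymbol\theta_{n-1}\|+\sigma\gamma_n)$.

Put $u_n:=n^\alpha\|J^\perp\boldsymbol\theta_n\|$ and $\delta_n:=(1-\rho_n)/4$, and note that $\sqrt{\rho_n}\le1-2\delta_n$. For large $n$, **A1**b) gives $(n/(n-1))^\alpha\le1+\delta_n$ and **A2** gives $\sigma n^\alpha\gamma_n\le C\delta_n$. Therefore

$$u_n\le(1-\delta_n)u_{n-1}+C\delta_n\le\max(u_{n-1},C),$$

and $(u_n)$ is bounded. As $\boldsymbol\theta_n-\boldsymbol\theta_{n-1}=(\mathbf W_n-I)J^\perp\boldsymbol\theta_{n-1}+\mathbf W_ne_n$, we obtain

$$\mathbb E|J^\perp\boldsymbol\theta_n|^2+\mathbb E|\boldsymbol\theta_n-\boldsymbol\theta_{n-1}|^2\le Cn^{-2\alpha}. \tag{3}$$

This bound is summable, so both vectors tend to zero almost surely. A bounded sequence with vanishing increments has a connected set of limit points. Thus, almost surely, the set $\Lambda$ of limit points of $(\boldsymbol\theta_n)$ is a nonempty compact connected subset of $\mathcal C$, and $\mathsf d(\boldsymbol\theta_n,\Lambda)\to0$. Both assertions of the theorem will follow from $\Lambda\subset\mathbf 1\otimes\mathcal L_{KT}$.

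**Step 2:** *The gradients are Hölder continuous of every order less than one.*

Take $i\ne j$ and put $g:=\nabla f_i$, $\tilde g:=\nabla f_j$. Let $x,y\in G$ have midpoint $m$. Apply **A4** with $x$ in position $i$, $y$ in position $j$ and $m$ elsewhere:

$$|g(x)-g(m)+\tilde g(y)-\tilde g(m)|\le C|x-y|.$$

Exchanging $x$ and $y$ and subtracting shows that $g-\tilde g$ is Lipschitz on $G$. We may therefore replace $\tilde g$ by $g$:

$$|g(x)+g(y)-2g(m)|\le C|x-y|. \tag{4}$$

This is Zygmund's condition, and we follow the classical dyadic argument [12]. For $x,c\in G$, let $x_k:=x+2^{-k}(c-x)$. Since $x_{k+1}$ is the midpoint of $x$ and $x_k$, (4) shows that $2^k|g(x_k)-g(x)|$ increases by at most a constant from $k$ to $k+1$. Hence

$$|g(x+2^{-k}(c-x))-g(x)|\le C(k+1)2^{-k}\qquad(x,c\in G,\ k\ge0). \tag{5}$$

Fix $c$ in the relative interior of $G$, and $r>0$ such that $G$ contains all points of its affine hull within distance $r$ of $c$. If $x,y\in G$ and $|x-y|\le r2^{-k}$, then $c':=c+(2^k-1)(x-y)$ lies in $G$, and

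$$y+2^{-k}(c'-y)=x+2^{-k}(c-x).$$

Two applications of (5) give $|g(x)-g(y)|\le C(k+1)2^{-k}$, which proves the claim.

Now fix $p\in(1/\alpha,2)$, so that $p>1$. As $\nabla F$ is $(p-1)$-Hölder on $G^N$, there is $K_0>0$ such that

$$F(\boldsymbol\theta)-F(\mathbf z)\le\nabla F(\boldsymbol\theta)^T(\boldsymbol\theta-\mathbf z)+K_0|\boldsymbol\theta-\mathbf z|^p\qquad(\boldsymbol\theta,\mathbf z\in G^N). \tag{6}$$

**Step 3:** *A family of Lyapunov functions.*

For $K>0$ and $\boldsymbol\theta\in G^N$, define

$$V_K(\boldsymbol\theta):=\min_{\mathbf z\in\mathcal C}\big\{F(\mathbf z)+K|\boldsymbol\theta-\mathbf z|^p\big\},\qquad h_K:=F-V_K .$$

The function $V_K$ is Lipschitz, being a minimum of uniformly Lipschitz functions. If $M$ is a Lipschitz constant of $F$ on $G^N$, then on $\mathcal C$,

$$0\le h_K\le\sup_{t\ge0}\,(Mt-Kt^p)\xrightarrow[K\to\infty]{}0 . \tag{7}$$

We also need an elementary inequality, valid for $1<p\le2$:

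$$|a+b|^p\le|a|^p+p|a|^{p-2}a^Tb+6|b|^p,$$

where the middle term is zero if $a=0$. For $|b|<|a|$, it follows by bounding the concave function $t^{p/2}$ by its tangent at $|a|^2$. For $|b|\ge|a|$, the left side is at most $4|b|^p$ and the middle term is at least $-2|b|^p$.

Condition on $\mathcal F_{n-1}$ and write $\boldsymbol\theta:=\boldsymbol\theta_{n-1}$. Let $\mathbf z$ be any minimizer in $V_K(\boldsymbol\theta)$ and put $a:=\boldsymbol\theta-\mathbf z$. By **A1**c) we integrate with $\boldsymbol\theta$ held fixed, so no measurable selection is needed. Both $P_{G^N}$ and $\mathbf W_n$ are nonexpansive and fix $\mathbf z$. Therefore

$$V_K(\boldsymbol\theta_n)\le F(\mathbf z)+K|\boldsymbol\theta_n-\mathbf z|^p\le F(\mathbf z)+K|a+\gamma_nY_n|^p .$$

The elementary inequality, **A1**f) and **A3**b) now give

$$\mathbb E[V_K(\boldsymbol\theta_n)|\mathcal F_{n-1}]\le V_K(\boldsymbol\theta)-pK\gamma_n|a|^{p-2}a^T\nabla F(\boldsymbol\theta)+C\gamma_n^p. \tag{8}$$

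Let $K\ge K_0$. By (6),

$$a^T\nabla F(\boldsymbol\theta)\ge F(\boldsymbol\theta)-F(\mathbf z)-K|a|^p=h_K(\boldsymbol\theta).$$

Using $J\boldsymbol\theta$ as a competitor in the minimum gives $h_K(\boldsymbol\theta)\ge-C|J^\perp\boldsymbol\theta|$, hence $h_K(\boldsymbol\theta)\ge|h_K(\boldsymbol\theta)|-2C|J^\perp\boldsymbol\theta|$. Moreover $|J^\perp\boldsymbol\theta|\le|a|\le\operatorname{diam}G^N$ and $p-2\le0$. So, for some constant $\kappa>0$,

$$\mathbb E[V_K(\boldsymbol\theta_n)|\mathcal F_{n-1}]\le V_K(\boldsymbol\theta_{n-1})-\kappa\gamma_n|h_K(\boldsymbol\theta_{n-1})|+C\big(\gamma_n|J^\perp\boldsymbol\theta_{n-1}|^{p-1}+\gamma_n^p\big). \tag{9}$$

This also holds when $a=0$, since then $h_K(\boldsymbol\theta)=0$.

**Step 4:** *Letting $K$ vary.*

By (3) and Jensen's inequality, the last term of (9) has expectation $O(n^{-p\alpha})$, which is summable. By the Robbins–Siegmund lemma, almost surely and for all integers $K\ge K_0$,

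$$V_K(\boldsymbol\theta_n)\ \text{converges}\qquad\text{and}\qquad\sum_n\gamma_n|h_K(\boldsymbol\theta_{n-1})|<\infty .$$

The first property says that each $V_K$ is constant on $\Lambda$. Letting $K\to\infty$ and using (7), we see that $F$ is constant on $\Lambda$. Hence each $h_K=F-V_K$ is constant on $\Lambda$.

Since $\sum_n\gamma_n=\infty$, the second property gives $\liminf_n|h_K(\boldsymbol\theta_n)|=0$. So $h_K$ vanishes at some point of $\Lambda$, and therefore on all of $\Lambda$.

Thus every $\boldsymbol\theta\in\Lambda$ minimizes $\mathbf z\mapsto F(\mathbf z)+K|\boldsymbol\theta-\mathbf z|^p$ over the convex set $\mathcal C$. As $p>1$, the penalty has zero gradient at $\mathbf z=\boldsymbol\theta$, and the first-order condition is exactly (2). This proves Theorem 1. ∎

## 4. Merely Continuous Gradients

This section is not needed for Theorem 1. It describes what remains true without **A4**, and in particular for $N=1$.

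### 4.1 Convergence w.p.1

The hypotheses $N\ge2$ and **A4** served only to obtain (6). The proof above therefore applies to every $N\ge1$ when the $\nabla f_i$ are $(p-1)$-Hölder on $G$ for some $p\in(1/\alpha,2]$, for instance when they are Lipschitz. Without such regularity, inequality (8) still yields convergence under the condition introduced in [2].

**Theorem 2.** *Let $N\ge1$ and assume **A1–A3**. If $f(\mathcal L_{KT})$ has empty interior, the conclusions of Theorem 1 hold.*

### 4.2 Proof of Theorem 2

Take $p=2$ and let $K$ range over the positive integers. Step 1 of Section 3.3 and formulas (7) and (8) remain valid, since they do not use **A4** or (6). Put

$$\eta_K:=\max_{\boldsymbol\theta,\mathbf z\in G^N}\big\{F(\boldsymbol\theta)-F(\mathbf z)-\nabla F(\boldsymbol\theta)^T(\boldsymbol\theta-\mathbf z)-K|\boldsymbol\theta-\mathbf z|^2\big\}\ge0 .$$

**Step 1:** *If $\mathbf y_K\in\mathcal C$ and $h_K(\mathbf y_K)\le\eta_K$ for all $K$, then every limit point $\mathbf y$ of $(\mathbf y_K)$ satisfies (2).*

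Let $\varepsilon>0$. As $\nabla F$ is bounded and uniformly continuous on $G^N$, the Taylor remainder in $\eta_K$ is at most $\varepsilon|\boldsymbol\theta-\mathbf z|+C_\varepsilon|\boldsymbol\theta-\mathbf z|^2$. So $\eta_K\le\varepsilon^2/(4(K-C_\varepsilon))$ for $K>C_\varepsilon$. Since $\varepsilon$ is arbitrary, $K\eta_K\to0$.

For $\mathbf z\in\mathcal C$ and $t\in(0,1]$, use $\mathbf y_K+\frac tK(\mathbf z-\mathbf y_K)$ as a competitor in $V_K(\mathbf y_K)$:

$$K\eta_K\ge K\Big(F(\mathbf y_K)-F\big(\mathbf y_K+\tfrac tK(\mathbf z-\mathbf y_K)\big)\Big)-t^2|\mathbf z-\mathbf y_K|^2 .$$

Along a subsequence converging to $\mathbf y$, this gives $0\ge-t\nabla F(\mathbf y)^T(\mathbf z-\mathbf y)-t^2|\mathbf z-\mathbf y|^2$. Divide by $t$ and let $t\to0$.

**Step 2:** *Almost surely, for every $K$ and every $\boldsymbol\theta\in\Lambda$, there is $\mathbf y_K\in\Lambda$ with $V_K(\mathbf y_K)=V_K(\boldsymbol\theta)$ and $h_K(\mathbf y_K)\le\eta_K$.*

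Since $V_K$ is Lipschitz, (3) shows that the martingale increments $\Delta_n:=V_K(\boldsymbol\theta_n)-\mathbb E[V_K(\boldsymbol\theta_n)|\mathcal F_{n-1}]$ have summable variances. Fix a trajectory on which $\sum_n\Delta_n$ converges for every $K$. With the constant $C$ of (8), set

$$v_n:=V_K(\boldsymbol\theta_n)+\sum_{m>n}(\Delta_m+C\gamma_m^2).$$

Then $v_n-V_K(\boldsymbol\theta_n)\to0$, so $\ell:=V_K(\boldsymbol\theta)$ is a limit point of $(v_n)$. By (8) and the definition of $\eta_K$,

$$v_n\le v_{n-1}-2K\gamma_n\big(h_K(\boldsymbol\theta_{n-1})-\eta_K\big). \tag{10}$$

Suppose that no $\mathbf y_K$ exists. By compactness, there is $\delta>0$ such that, for large $n$, $|v_n-\ell|\le\delta$ implies $h_K(\boldsymbol\theta_n)-\eta_K\ge\delta$. By (10), a late step starting in $I:=[\ell-\delta,\ell+\delta]$ lowers the sequence by at least $2K\delta\gamma_n$. Also, no late step raises it by more than $\delta/2$, because $h_K$ is bounded and $\gamma_n\to0$.

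The sequence visits $I$ at arbitrarily late times. After such a visit it falls below $\ell-\delta$, since $\sum_n\gamma_n=\infty$. From then on it never exceeds $\ell-\delta/2$. This contradicts the fact that $\ell$ is a limit point.

**Step 3:** *Conclusion.*

Let $\boldsymbol\theta\in\Lambda$ and take $\mathbf y_K$ from Step 2. By (7), $F(\mathbf y_K)\to F(\boldsymbol\theta)$, so Step 1 gives $F(\boldsymbol\theta)\in f(\mathcal L_{KT})$. The connected set $F(\Lambda)$ is thus contained in $f(\mathcal L_{KT})$, and must be a single point. Consequently $h_K(\boldsymbol\theta)=h_K(\mathbf y_K)\le\eta_K$ for every $K$. Step 1, applied to the constant sequence $\boldsymbol\theta$, gives (2). ∎

### 4.3 A Counterexample for One Agent

**Proposition 1.** *Let $N=1$, $d=4$ and $\gamma_n=1/n$. There are a function $f\in C^1(\mathbb R^4)$, a closed ball $G$ and an initial point for which algorithm (1), with $Y_n=-\nabla f(\boldsymbol\theta_{n-1})$, has a limit point outside $\mathcal L_{KT}$.*

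All hypotheses of [1, Theorem 3] hold here, with $W_n=1$, $\rho_n=0$ and $\alpha=3/4$. The construction closes a loop through a Whitney arc and then corrects the function near each iterate. This plan is the one used by Ríos-Zertuche [13] for Lipschitz functions. See also Hurley [14] on recurrence in gradient flows.

*Proof.* By Whitney's theorem [15], there are $w\in C^1(\mathbb R^2)$ and a compact arc $A$ on which $\nabla w=0$ but $w$ is not constant. Normalize $w$ so that $w(a)=0$ and $w(b)=1$ for some $a,b\in A$. Put $g(u,s):=w(u)\cos s$ on $\mathbb R^2\times\mathbb R$. Its gradient vanishes on the connected set

$$\Gamma:=(A\times\{0,\pi\})\cup(\{a\}\times[0,\pi]),$$

whereas $-\nabla g(b,s)=(0,\sin s)$. Let $B$ be an open ball containing $\Gamma$.

We build a sequence $(y_n)$ in $B$ from successive laps $k=1,2,\dots$, each starting at $(b,0)$.

- First move along $\{b\}\times[0,\pi]$ by $s_n=\min\{\pi,\ s_{n-1}+\gamma_n(\sin s_{n-1}+1/k)\}$ until $s_n=\pi$. As $\gamma_n\sin s\le\pi-s$, the velocity $(s_n-s_{n-1})/\gamma_n$ is within $1/k$ of $\sin s_{n-1}$.
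- Then return to $(b,0)$ along a polygonal path in the open set $B\cap\{|\nabla g|<1/k\}$. Such a path exists because this set contains $\Gamma$. At time $n$, advance by arc length $\gamma_n/k$, or less at the last step.

Each lap ends in finite time because $\sum_n\gamma_n=\infty$. During lap $k$,

$$|(y_{n-1}-y_n)/\gamma_n-\nabla g(y_{n-1})|\le2/k .$$

Set $x_n:=(y_n,\sum_{m>n}\gamma_m^2)\in\mathbb R^4$, and regard $g$ as a function on $\mathbb R^4$ that ignores the last coordinate. Then

$$\varepsilon_n:=(x_{n-1}-x_n)/\gamma_n-\nabla g(x_{n-1})\to0,$$

and $x_*:=(b,\pi/2,0)$ is a limit point of $(x_n)$. The last coordinate shows that the closed balls with centers $x_{n-1}$ and radii $r_n:=\gamma_n^2/3$ are pairwise disjoint and avoid $x_*$. Take a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$, and define

$$f(x):=g(x)+\sum_{n\ge1}\chi\Big(\frac{x-x_{n-1}}{r_n}\Big)\,\varepsilon_n^T(x-x_{n-1}).$$

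The summands have disjoint supports and $C^1$ norms $O(|\varepsilon_n|)$, so the series converges in $C^1$. It follows that $x_n=x_{n-1}-\gamma_n\nabla f(x_{n-1})$ and $\nabla f(x_*)=\nabla g(x_*)\ne0$.

Finally, let $G$ be a closed ball whose interior contains the closure of $\{x_n\}$. The projection never acts, so $(x_n)$ is the sequence (1). Its limit point $x_*$ is interior to $G$ and has nonzero gradient, so it is not a KT point. ∎

## References

[1] P. Bianchi and J. Jakubowicz, "Distributed stochastic approximation for constrained and unconstrained optimization," arXiv:1104.2773, 2011.

[2] P. Bianchi and J. Jakubowicz, "Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization," *IEEE Trans. Automat. Control*, 58, 2013. arXiv:1107.2526.

[3] M. Benaïm, J. Hofbauer and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, 44, 2005.

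[4] A. Nedić, A. Ozdaglar and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Automat. Control*, 55, 2010.

[5] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 29, 2019.

[6] S. Chen, A. Garcia and S. Shahrampour, "On distributed non-convex optimization: projected subgradient method for weakly convex problems in networks," arXiv:2004.13233, 2020.

[7] X. Li and A. Milzarek, "A unified convergence theorem for stochastic optimization methods," arXiv:2206.03907, 2022.

[8] A. Kabgani and M. Ahookhosh, "Moreau envelope and proximal-point methods under the lens of high-order regularization," arXiv:2503.04577, 2025.

[9] T. K. Huynh and V. N. Huynh, "Stochastic model-based methods for minimizing paraconvex functions," arXiv:2609.35095, 2026.

[10] S. Dereich and S. Kassing, "Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes," arXiv:2102.09385, 2021.

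[11] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[12] A. Zygmund, "Smooth functions," *Duke Math. J.*, 12, 1945.

[13] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," arXiv:2007.11699, 2020.

[14] M. Hurley, "Chain recurrence, semiflows, and gradients," *J. Dynam. Differential Equations*, 7, 1995.

[15] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, 1, 1935.
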